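\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\mbP}{\mathbb P}
\newcommand{\mbR}{\mathbb R}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcS}{\mathcal S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\ex}{\frac{2r}{2r+1}}
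\newcommand{\Rd}{\mathcal R_{\mathrm{data}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Minimax Price of Transferring Hypotheses Instead of Data\\ in Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textit{transfer learning} for \textit{functional linear regression} when the sources keep their data and release only the RKHS ridge estimators they fitted for their own use. These hypotheses are too smooth for the pooled problem, and their average converges no faster than one of them. We show that unlabeled curves can undo the smoothing, and we determine how many are needed. With $T$ optimally tuned sources of size $n$, $N$ target curves and eigenvalue decay rate $2r$, the minimax rate contains the pooled rate of only $\min\{T,\,1+Nn^{-1/(2r+1)}\}$ sources, plus the usual offset term. Hypotheses are therefore as good as raw data once the number of curves matches their total degrees of freedom, and in general not before. The upper bound needs only fourth moments and allows any number of sources. The lower bound matches it up to constants for i.i.d.\ Gaussian errors when $T\le N$, and for errors with bounded conditional covariance whenever $T$ is polynomial in $n$. Its main ingredient is the exact law of a Gaussian training set given its ridge fit. We also show that a small covariance shift, harmless for raw data, can cancel the whole benefit of having many hypotheses.
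\end{abstract}

\section{Introduction}\label{sec:intro}

Curves recorded over time or space are routine predictors in medicine, finance and wearable sensing, and one study often has too few labeled curves to fit a model well. Transfer learning (TL) responds by borrowing from related source studies. This paper concerns TL for functional linear regression (FLR),
\[
Y=\ip{X}{\beta}_{L^2}+\epsilon=\int_{\mathcal T}X(s)\beta(s)\,ds+\epsilon ,
\]
where the slope $\beta$ lies in a reproducing kernel Hilbert space (RKHS).

\citet{LR22} showed that $T$ similar sources of size $n$ reduce the excess risk to $(nT)^{-2r/(2r+1)}$ plus an offset term, where $2r$ is an eigenvalue decay rate. Their algorithm pools the raw source data. The attraction of \emph{hypothesis} transfer, however, is that fitted models should suffice, and their paper ends by raising the possibility of fusing those instead. The obstacle is bias. A source that tunes its estimator for its own sample accepts a squared bias of order $n^{-2r/(2r+1)}$. All sources share this bias, so averaging does not reduce it. It also cannot simply be inverted, because it depends on source curves that the target never sees and on their unknown infinite-dimensional covariance. We determine how much of the pooled rate can be recovered.

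Our contributions are the following.
\begin{enumerate}
\item We propose Unshrinking TL-FLR (UTL-FLR), which reruns the sources' training procedure on unlabeled target curves and inverts the shrinkage it finds. The sources do no further work. If they used the penalty $\lambda$ and the target has $N$ curves, UTL-FLR attains the raw-data rate plus
\begin{equation}\label{eq:price}
\pi_\lambda(N):=\min\big\{\lambda,\ (\lambda/N)^{\ex}\big\}.
\end{equation}
There are no logarithmic factors, and the sources may differ in size and penalty.

\item We prove that no method based on the hypotheses avoids the price \eqref{eq:price}, for the ranges of $T$ stated in the abstract. For locally tuned sources, each additional $n^{1/(2r+1)}$ unlabeled curves make one more source usable. The resulting threshold $N\asymp Tn^{1/(2r+1)}$ for lossless transfer holds for i.i.d.\ Gaussian data however fast $T$ grows.

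\item We identify what a hypothesis forgets. Along low-rank perturbations of the model that preserve the population ridge solution and its risk, a fit to $n$ Gaussian observations carries only the Fisher information of $O(1)$ observations.

\item We show that the Hilbert--Schmidt covariance shift permitted by \citet{LR22} can make polynomially many hypotheses no better than one, even when all slopes are identical.
\end{enumerate}

\paragraph{Literature review.}
The minimax theory of RKHS-based FLR is due to \citet{CY12}. Analyses of hypothesis transfer bound the risk of a particular procedure in terms of the quality of the source fit, which the procedure then corrects with target labels \citep{KO13,Du17,LR24}. Minimax results for nonparametric TL allow the estimator to use the source data \citep{LR22,Wang23,CP24}. Neither line of work asks how much information the fits themselves retain.

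Distributed learning reaches the pooled rate by changing what the sources do. They undersmooth according to the total sample size \citep{ZDW15,Tong21,LS24}, enlarge their samples with unlabeled points \citep{CLZ17}, or debias with their own designs \citep{GSW17,Lee17}. Averaging locally tuned estimators is known to be suboptimal \citep{SvZ19}. \citet{DS20} compensate for ridge shrinkage by scalar weights, which act equally on all directions. For FLR, \citet{YZ26} avoid raw data by having each source report a variance matrix with its fit. Recent model-merging methods estimate input covariances from the fitted weights \citep{Ham26,Xu26}.

The closest result is that of \citet{LCL22}. They obtain minimax rates for sparse regression from the marginal covariances $\bX^\top y/n$ and an external unlabeled panel, and they find a term governed by the panel size. Their statistic is a sample mean and is the $\lambda\to\infty$ limit of a rescaled ridge fit. A tuned ridge fit depends nonlinearly on the hidden design, and our covariance has no lower eigenvalue bound. To our knowledge, neither the attainability of the pooled rate from locally tuned fits with unknown covariance nor a minimax lower bound for this experiment was known.

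Several techniques are borrowed. Removing bias by simulating an estimator is the idea of indirect inference \citep{GMR93}. Lemmas~\ref{lem:unif} and~\ref{lem:tail} adapt the Gaussian smoothing arguments of \citet{Oli16} and \citet{Mou22}. Lemma~\ref{lem:cond} starts from the change of variables used for exact densities of M-estimators \citep{Sko90}, and the law it produces is a form of volume-rescaled sampling \citep{DWH22}.

\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, positive constants $c,C$ depend only on the model constants $r,\kappa,\sigma,R$ introduced below. Let $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For a nonnegative operator $W$, put $\|v\|_W^2=\ip{v}{Wv}$.

Let $K$ be a continuous kernel of infinite rank on a compact set $\mathcal T$, with RKHS $\HK$ and integral operator $L_K$. Unmarked norms and inner products of functions are those of $\HK$. We represent a centered curve $X$ by $x=L_KX\in\HK$, so that $\ip{X}{\beta}_{L^2}=\ip{x}{\beta}$, and we set $\Gamma=\E[x\otimes x]$. Its eigenvalues $s_1\ge s_2\ge\cdots$ are those of $K^{1/2}C_XK^{1/2}$, where $C_X$ is the covariance function of $X$.

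\section{Preliminaries and Backgrounds}\label{sec:prelim}

\paragraph{Problem Set-up.}
The target ($t=0$) and the sources ($t\in[T]$) hold independent datasets
\[
Y_i^{(t)}=\ip{x_i^{(t)}}{\beta^{(t)}}+\epsilon_i^{(t)},\qquad i\in[n_t].
\]
The target has $N\ge n_0$ curves in total, of which $N-n_0$, possibly zero, are unlabeled. Let $n_\mcS=\sum_{t\in[T]}n_t$ and $\alpha_t=n_t/n_\mcS$, and assume $1\le n_0\le n_\mcS$. Source $t$ releases $n_t$, a nonrandom penalty $\lambda_t$, and its hypothesis
\[
\hat\beta_t=\argmin_{\beta\in\HK}\ \frac1{n_t}\sum_{i=1}^{n_t}\big(Y_i^{(t)}-\ip{x_i^{(t)}}{\beta}\big)^2+\lambda_t\|\beta\|^2 .
\]
An estimator is \emph{hypothesis-based} if it is a function of these releases and of the target's data. The law of the curves is unknown. We call a source \emph{locally tuned} if $\lambda_t=n_t^{-2r/(2r+1)}$, the rate-optimal choice for its own task.

\paragraph{Similarity Measure.}
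Following \citet{LR22}, we compare tasks by RKHS distance. For $0\le h\le R$, let
\[
\Theta(h,R)=\big\{(\beta^{(t)})_{t=0}^T:\ \|\beta^{(t)}\|\le R\ \text{ and }\ \|\beta^{(t)}-\beta^{(0)}\|\le h\ \text{ for all }t\big\}.
\]
All $T$ sources are thus transferable. This separates the cost of not seeing the data from the cost of selecting sources.

\paragraph{Learning Framework.}
For $k$ curves with $G=k^{-1}\sum_i x_i\otimes x_i$, we call $A=G(G+\lambda)^{-1}$ the \emph{shrinkage operator}. A ridge fit with true slope $\beta$ equals
\begin{equation}\label{eq:ridge}
\hat\beta=A\beta+(G+\lambda)^{-1}\frac1k\sum_{i=1}^k\epsilon_ix_i .
\end{equation}
Hence $\E\hat\beta_t=\bar A_t\beta^{(t)}$, where $\bar A_t$ is the mean of $A$ for $(k,\lambda)=(n_t,\lambda_t)$. We have $\E A\preceq\Gamma(\Gamma+\lambda)^{-1}$ by Lemma~\ref{lem:shrink}(c). So if $\beta$ is a unit eigenfunction with eigenvalue of order $\lambda$, an average of such hypotheses has squared prediction bias $\gtrsim\lambda$, whatever $T$ is.

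\section{Methodology}\label{sec:method}

The operator $\bar A_t$ does not involve the responses, so it can be estimated from unlabeled curves. It depends nonlinearly on their whole distribution. We therefore imitate the source: we cut the unlabeled curves into blocks of the source's sample size and average the shrinkage operators of the blocks. If there are too few curves for one full block, we use a single smaller one.

\begin{algorithm}[ht]
\caption{UTL-FLR}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $(\hat\beta_t,n_t,\lambda_t)_{t\in[T]}$; the target data; the radius $R$; a penalty $\lambda_0$.
\State \textbf{Replay Step:} Reserve a set $\mathcal I$ of $\lfloor n_0/3\rfloor$ labeled pairs. From the other curves, form two disjoint reference sets of size $N'=\lfloor N/3\rfloor$. For each $t$, take $\lfloor N'/k_t\rfloor$ disjoint blocks of size $k_t=n_t\wedge N'$ from the first set, and let $\hat A_t$ be the average of their shrinkage operators at penalty $\lambda_t$. Form $\hat A_t'$ in the same way from the second set.
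\State \textbf{Unshrinking Step:} Compute
\[
\tilde\beta\in\argmin_{\|\beta\|\le R}\ \sum_{t=1}^T\alpha_t\lambda_t\Big\{\tfrac12\ip{\beta}{\hat A_t\beta}-\ip{\beta}{\hat\beta_t}\Big\}.
\]
\State \textbf{Transfer Step:} Set $\hat\beta_\mcS=\sum_{t=1}^T\alpha_t\{\hat\beta_t+(I-\hat A_t')\tilde\beta\}$.
\State \textbf{Calibration Step:} Compute
\[
\hat\delta=\argmin_{\delta\in\HK}\ \frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big(Y_i^{(0)}-\ip{x_i^{(0)}}{\hat\beta_\mcS+\delta}\big)^2+\lambda_0\|\delta\|^2.
\]
\State \textbf{Output:} $\hat\beta_{\mathrm U}=\hat\beta_\mcS+\hat\delta$.
\end{algorithmic}
\end{algorithm}

The unshrinking step recovers the directions that the sources damped. This is possible because ridge regression damps signal and noise by the same factor. The transfer step then returns to each hypothesis the part that its penalty removed. The calibration step is the usual offset correction.

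\begin{remark}
The construction of $\hat\beta_\mcS$ uses no target labels and no knowledge of $r$, $\sigma$ or $h$. It solves one convex quadratic problem in dimension at most $N'+1$. Setting $\tilde\beta=0$ gives the plain weighted average of the hypotheses.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We measure accuracy by the excess prediction risk $\mcE(\beta)=\|\beta-\beta^{(0)}\|_\Gamma^2$.

\begin{assumption}[Curves]\label{as:design}
All curves are i.i.d. For some $r>1/2$ and $\kappa\ge3$, we have $s_j\le j^{-2r}$ for all $j$ and $\E\ip xv^4\le\kappa\|v\|_\Gamma^4$ for all $v$.
\end{assumption}

\begin{assumption}[Errors]\label{as:noise}
Given the curves of a dataset, its error vector has mean zero and covariance matrix at most $\sigma^2I$.
\end{assumption}

Assumption~\ref{as:design} is the posterior drift setting with the moment condition of \citet{CY12}. It requires no alignment between $K$ and $C_X$. Put $d_\lambda=\lambda^{-1/(2r)}$, which bounds the order of the degrees of freedom of a ridge fit. We call $(k,\lambda)$ \emph{admissible} if $C_0k^{-2r}\le\lambda\le1$, where $C_0$ is a sufficiently large constant depending on $r$ and $\kappa$. This means that $d_\lambda$ is at most a small fraction of $k$.

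\begin{assumption}[Penalties]\label{as:pen}
For each $t\in[T]$, the pair $(n_t,\lambda_t)$ is admissible and $\lambda_t\ge n_\mcS^{-2r/(2r+1)}$.
\end{assumption}

The second condition says that no source smooths less than the pooled estimator would. Locally tuned sources satisfy both conditions once $n_t$ exceeds a constant.

Let $\mcP$ be the class of models that satisfy Assumptions~\ref{as:design} and~\ref{as:noise} with slopes in $\Theta(h,R)$. Let $\mcP_G\subset\mcP$ be the subclass with Gaussian curves and i.i.d.\ $\mathcal N(0,\sigma^2)$ errors independent of the curves. Our benchmark is the raw-data rate
\[
\Rd=n_\mcS^{-\ex}+\Big(h^2\wedge h^{\frac2{2r+1}}n_0^{-\ex}\Big).
\]
For $h\asymp1$ this agrees with \citet{LR22}, whose upper bound treats $\sigma^2/h^2$ as bounded. The form above also covers $h\to0$.

\subsection{Minimax Excess Risk of UTL-FLR}

In the calibration step we take $\lambda_0=(h^2n_0)^{-2r/(2r+1)}$ if $h^2n_0$ exceeds a sufficiently large constant. Otherwise we set $\hat\delta=0$.

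\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose Assumption~\ref{as:pen} holds, and let $\bar\lambda=\sum_t\alpha_t\lambda_t$.
\begin{enumerate}
\item[(a)] If $(N',\lambda_t)$ is admissible for every $t\in[T]$, then
\[
\sup_{\mcP}\E\mcE(\hat\beta_{\mathrm U})\lesssim\Rd+(\bar\lambda/N)^{\ex}+\bar\lambda h^2 .
\]
The last term is absent if all sources have the same $(n_t,\lambda_t)$.
\item[(b)] For every $N$, the version with $\tilde\beta=0$ has risk $\lesssim\Rd+\bar\lambda$.
\end{enumerate}
\end{theorem}

If the sources are locally tuned and $n_t\ge n_0$, then $\bar\lambda h^2\lesssim\Rd$. In that case UTL-FLR attains the raw-data rate as soon as
\[
N\ge C\sum_{t=1}^Tn_t^{1/(2r+1)} .
\]
The sum is the order of the total degrees of freedom of the hypotheses, and it is much smaller than $n_\mcS$. The next theorem shows that the dependence on $N$ cannot be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
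Suppose Assumption~\ref{as:pen} holds with $(n_t,\lambda_t)=(n,\lambda)$ for all $t\in[T]$. The infima below are over hypothesis-based estimators.
\begin{enumerate}
\item[(a)] For all $T$ and $N$,
\[
\inf_{\check\beta}\sup_{\mcP_G}\E\mcE(\check\beta)\gtrsim\Rd+\pi_\lambda(N+T).
\]
This remains true if every source also releases its vector of training residuals.
\item[(b)] Fix $Q>0$. If $T\le\lambda^{-Q}$, then, with a constant that also depends on $Q$,
\[
\inf_{\check\beta}\sup_{\mcP}\E\mcE(\check\beta)\gtrsim\Rd+\pi_\lambda(N).
\]
\end{enumerate}
The lower bound $\Rd$ holds even for estimators that see all the raw data.
\end{theorem}

The least favorable errors in (b) are dependent within a source, as Assumption~\ref{as:noise} allows. If $(N',\lambda)$ is not admissible, then $N\lesssim d_\lambda$ and $\pi_\lambda(N)\asymp\lambda$. So the two parts of Theorem~\ref{thm:upper} cover every $N$, and we obtain our main result.

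\begin{corollary}[Minimax Rate]\label{cor}
In the setting of Theorem~\ref{thm:lower}, the minimax risk of hypothesis-based estimators is of order
\[
\underbrace{(nT)^{-\ex}+\Big(h^2\wedge h^{\frac2{2r+1}}n_0^{-\ex}\Big)}_{\text{raw-data rate}}
\ +\ \underbrace{\lambda\wedge(\lambda/N)^{\ex}}_{\text{price of hypotheses}} .
\]
This holds over $\mcP$ whenever $T\le N\vee\lambda^{-Q}$, and over $\mcP_G$ whenever $T\le N$. For locally tuned sources, the first and last terms combine into
\[
(nT_{\mathrm{eff}})^{-\ex},\qquad T_{\mathrm{eff}}=\min\big\{T,\ 1+Nn^{-\frac1{2r+1}}\big\}.
\]
\end{corollary}

Consider locally tuned sources and $h=0$, so that $d_\lambda=n^{1/(2r+1)}$. There are three regimes. If $N\lesssim d_\lambda$, the hypotheses together are worth one source. If $d_\lambda\lesssim N\lesssim Td_\lambda$, each unlabeled curve makes $n^{2r/(2r+1)}$ labeled source observations usable, and further sources do not improve the rate. If $N\gtrsim Td_\lambda$, nothing is lost.

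The last threshold needs neither dependent errors nor a bound on $T$. By Theorem~\ref{thm:lower}(a), the ratio of the minimax risk over $\mcP_G$ to $(nT)^{-2r/(2r+1)}$ is at least of order
\[
\Big(\frac1T+\frac1{d_\lambda}+\frac N{Td_\lambda}\Big)^{-\ex}.
\]
Thus, as $n,T\to\infty$ at any relative speed, \emph{the pooled rate is attainable from locally tuned hypotheses if and only if $N\gtrsim Tn^{1/(2r+1)}$.}

\subsection{Information in a Hypothesis}

The proof of Theorem~\ref{thm:lower} moves $\Gamma$ and $\beta$ together so that the population ridge solution stays fixed. Raw data detect this move with $n$ observations per source. The next theorem shows that a hypothesis cannot, even through its exact finite-sample distribution.

\begin{theorem}[Information Bound]\label{thm:info}
Let $(n,\lambda)$ be admissible. Let $z\mapsto(\Gamma_z,\beta_z)$ be a smooth path of Gaussian models of finite dimension $D$, with error variance $\sigma^2$. Suppose $\Gamma_z$ is nonsingular, its eigenvalues satisfy $s_j\le j^{-2r}$, and $\|\beta_z\|\le R$. Suppose also that
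\[
m=\Gamma_z(\Gamma_z+\lambda)^{-1}\beta_z\qquad\text{and}\qquad\|\beta_z-m\|_{\Gamma_z}
\]
do not depend on $z$. Let $I_1(z)$ be the Fisher information in one pair $(x,Y)$. Then the Fisher information in the ridge fit to $n$ pairs, together with its residual vector, is at most
\[
C\rank(\dot\Gamma_z)\,I_1(z),
\]
where $C$ does not depend on $n$, $\lambda$ or $D$.
\end{theorem}

\section{Extension to Covariate Shift}\label{sec:shift}

\citet{LR22} also allow a source covariance $\Gamma'$ that differs from the target's $\Gamma$, provided $I-\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ is Hilbert--Schmidt. Fix $\omega\in(0,1/2]$. Let $\mcP^{\mathrm{sh}}$ be defined like $\mcP$ with $h=0$, except that the target curves are $\mathcal N(0,\Gamma)$ and all source curves are $\mathcal N(0,\Gamma')$. We require both operators to satisfy the eigenvalue bound and to have the same closed range, on which
\[
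\|I-\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}\|_{HS}\le\omega .
\]
Let $\mcP_G^{\mathrm{sh}}$ be the subclass with i.i.d.\ Gaussian errors. Since $\Gamma\preceq2\Gamma'$, ridge regression on the pooled source data still attains $(nT)^{-2r/(2r+1)}$.

\begin{theorem}\label{thm:shift}
In the setting of Theorem~\ref{thm:lower}, the following hold for every $N$, with constants that also depend on $\omega$ and $Q$:
\[
\inf_{\check\beta}\sup_{\mcP_G^{\mathrm{sh}}}\E\mcE(\check\beta)\gtrsim\pi_\lambda(T)\wedge n_0^{-\ex},
\qquad\quad
\inf_{\check\beta}\sup_{\mcP^{\mathrm{sh}}}\E\mcE(\check\beta)\asymp\lambda\wedge n_0^{-\ex}\quad\text{if }T\le\lambda^{-Q}.
\]
\end{theorem}

For locally tuned sources, the second rate is that of one source or of the target alone, whichever is better. No number of unlabeled target curves changes this. What unshrinking needs is curves from the \emph{source} population. With such reference curves, the proof of Theorem~\ref{thm:upper} bounds the error of $\hat\beta_\mcS$ in the $\Gamma'$-norm, and the conclusion carries over because $\Gamma\preceq2\Gamma'$.

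\section{Discussion and Future Work}\label{sec:disc}

We have determined the statistical cost of replacing source data by source hypotheses in FLR. A locally tuned ridge fit keeps what the pooled problem needs to know about the slope, but it loses most of what is needed to decode it. Unlabeled curves supply the missing part, at the rate given by Corollary~\ref{cor}. Our results are theoretical, and we have not studied the constants numerically.

\paragraph{More Hypotheses than Curves.}
For i.i.d.\ Gaussian errors and $T\gg N$, we locate the threshold for lossless transfer but not the exact rate below it. The price lies between $\pi_\lambda(N+T)$ and $\pi_\lambda(N)$. In this regime the spread of the hypotheses may help to estimate $\Gamma$. Theorem~\ref{thm:lower}(b) shows that, for polynomially many sources, any such gain must use more about the errors than Assumption~\ref{as:noise}.

\paragraph{Other Hypotheses.}
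We took the penalties to be known and nonrandom. Cross-validated penalties and functional generalized linear models make the mean of a hypothesis nonlinear in the slope. The training procedure can still be replayed with simulated responses, and it would be useful to know whether the threshold on $N$ stays the same.

\begin{thebibliography}{99}\small
\bibitem[Cai and Pu(2024)]{CP24} T.~T. Cai and H.~Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.
\bibitem[Cai and Yuan(2012)]{CY12} T.~T. Cai and M.~Yuan. Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.}, 107, 2012.
\bibitem[Chang et~al.(2017)]{CLZ17} X.~Chang, S.-B. Lin, and D.-X. Zhou. Distributed semi-supervised learning with kernel ridge regression. \emph{JMLR}, 18, 2017.
\bibitem[Derezi\'nski et~al.(2022)]{DWH22} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random design regression. \emph{JMLR}, 23, 2022.
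\bibitem[Dobriban and Sheng(2020)]{DS20} E.~Dobriban and Y.~Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. \emph{JMLR}, 21, 2020.
\bibitem[Du et~al.(2017)]{Du17} S.~S. Du, J.~Koushik, A.~Singh, and B.~P\'oczos. Hypothesis transfer learning via transformation functions. \emph{NeurIPS}, 2017.
\bibitem[Gouri\'eroux et~al.(1993)]{GMR93} C.~Gouri\'eroux, A.~Monfort, and E.~Renault. Indirect inference. \emph{J. Appl. Econometrics}, 8, 1993.
\bibitem[Guo et~al.(2017)]{GSW17} Z.-C. Guo, L.~Shi, and Q.~Wu. Learning theory of distributed regression with bias corrected regularization kernel network. \emph{JMLR}, 18, 2017.
\bibitem[Hameed et~al.(2026)]{Ham26} M.~G.~A. Hameed, D.~Tam, P.~Tikeng Notsawo, C.~Raffel, and G.~Rabusseau. Model merging via data-free covariance estimation. arXiv:2604.01329, 2026.
\bibitem[Kuzborskij and Orabona(2013)]{KO13} I.~Kuzborskij and F.~Orabona. Stability and hypothesis transfer learning. \emph{ICML}, 2013.
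\bibitem[Lee et~al.(2017)]{Lee17} J.~D. Lee, Q.~Liu, Y.~Sun, and J.~E. Taylor. Communication-efficient sparse regression. \emph{JMLR}, 18, 2017.
\bibitem[Li et~al.(2022)]{LCL22} S.~Li, T.~T. Cai, and H.~Li. Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727, 2022.
\bibitem[Lin and Reimherr(2022)]{LR22} H.~Lin and M.~Reimherr. On hypothesis transfer learning of functional linear models. arXiv:2206.04277, 2022.
\bibitem[Lin and Reimherr(2024)]{LR24} H.~Lin and M.~Reimherr. Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966, 2024.
\bibitem[Liu and Shi(2024)]{LS24} J.~Liu and L.~Shi. Statistical optimality of divide and conquer kernel-based functional linear regression. \emph{JMLR}, 25, 2024.
\bibitem[Mourtada(2022)]{Mou22} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2022.
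\bibitem[Oliveira(2016)]{Oli16} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem[Skovgaard(1990)]{Sko90} I.~M. Skovgaard. On the density of minimum contrast estimators. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Szab\'o and van Zanten(2019)]{SvZ19} B.~Szab\'o and H.~van Zanten. An asymptotic analysis of distributed nonparametric methods. \emph{JMLR}, 20, 2019.
\bibitem[Tong(2021)]{Tong21} H.~Tong. Distributed least squares prediction for functional linear regression. \emph{Inverse Problems}, 38, 2021.
\bibitem[Tsybakov(2009)]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vershynin(2018)]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et~al.(2023)]{Wang23} C.~Wang, C.~Wang, X.~He, and X.~Feng. Transfer learning for kernel-based regression. arXiv:2310.13966, 2023.
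\bibitem[Xu et~al.(2026)]{Xu26} B.~Xu, H.~Wu, H.~Lin, W.~Huang, B.~Zhu, Y.~Shu, and C.~Qin. ACE-Merging: Data-free model merging with adaptive covariance estimation. arXiv:2603.02945, 2026.
\bibitem[Yang and Zhou(2026)]{YZ26} Y.~Yang and Z.~Zhou. Transfer learning for functional linear regression via control variates. arXiv:2601.17217, 2026.
\bibitem[Zhang et~al.(2015)]{ZDW15} Y.~Zhang, J.~Duchi, and M.~Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{JMLR}, 16, 2015.
\end{thebibliography}

\newpage
\appendix

\section{Background of Shrinkage Operators and Testing}

For a nonnegative operator $W$, write $W_\lambda=W+\lambda I$. Given $k$ curves, we use
\[
A=GG_\lambda^{-1},\qquad B=I-A=\lambda G_\lambda^{-1},\qquad F=G-\Gamma,\qquad
\Omega=\|\Gamma_\lambda^{1/2}G_\lambda^{-1}\Gamma_\lambda^{1/2}\|_{op}.
\]
Thus $\Gamma_\lambda\preceq\Omega G_\lambda$ and $G_\lambda^{-1}\preceq\Omega\Gamma_\lambda^{-1}$. The population versions are $A^\circ_\lambda=\Gamma\Gamma_\lambda^{-1}$ and $B^\circ_\lambda=\lambda\Gamma_\lambda^{-1}$. Define the seminorm $|v|_\lambda=\|B^\circ_\lambda v\|_\Gamma$. Diagonalizing $\Gamma$ gives
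\begin{equation}\label{eq:basic}
|v|_\lambda^2\le\lambda\ip v{A^\circ_\lambda v}\le\|v\|_\Gamma^2\wedge\lambda\|v\|^2,\qquad
\tr A^\circ_\lambda\le\int_0^\infty\frac{du}{1+\lambda u^{2r}}\lesssim d_\lambda .
\end{equation}
Since $|\Gamma^{1/2}v|_\lambda=\lambda\|A^\circ_\lambda v\|$, summing over an orthonormal basis shows that, for a random element $\xi$,
\begin{equation}\label{eq:trace}
\E\ip v{\lambda\xi}^2\le a|v|_\lambda^2\ \text{ for all }v\quad\Longrightarrow\quad\E\|\xi\|_\Gamma^2\lesssim ad_\lambda .
\end{equation}
If $\xi$ is nonrandom, the conclusion improves to $\|\xi\|_\Gamma^2\le a$. Applying the resolvent identity twice gives
\begin{equation}\label{eq:resolvent}
\lambda(A-A^\circ_\lambda)=B^\circ_\lambda FB^\circ_\lambda-B^\circ_\lambda FG_\lambda^{-1}FB^\circ_\lambda .
\end{equation}

For lower bounds, we identify $\mbR^D$ isometrically with the span in $\HK$ of $D$ eigenfunctions of $L_K$. As $L_K$ is invertible on this span, every Gaussian linear model on $\mbR^D$ is an FLR model. We write $\|\cdot\|_{[p]}$ for the $L^p(\mbP)$ norm and use three standard facts.
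\begin{enumerate}
\item[(F1)] Suppose laws indexed by $\{-1,1\}^d$ have total variation distance at most $1/2$ at neighboring indices. Then every estimator of the index makes at least $d/4$ sign errors in expectation at some index \citep[Assouad's lemma; see][]{Tsy09}.
\item[(F2)] Along a smooth path of nonsingular Gaussian laws, the score of a statistic is the conditional expectation of the full score. Its second moment $I(z)$ adds over independent statistics. Since $\frac d{dz}\mbP_z(\mathcal A)=\E_z[\mathbf 1_{\mathcal A}\cdot\text{score}]$, the total variation distance between the endpoint laws of the statistic is at most $\int\sqrt{I(z)}\,dz$.
\item[(F3)] If $\bX$ has $n$ i.i.d.\ $\mathcal N(0,\Sigma)$ rows, then $\|\bX\|_{op}^2\le C\{\tr\Sigma+(n+u)\|\Sigma\|_{op}\}$ with probability at least $1-e^{-u}$. This follows from Chevet's inequality and Gaussian concentration \citep{Ver18}.
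\end{enumerate}

\section{Proofs for Section~\ref{sec:theory}}

The lemmas used below are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Upper Bound (Theorem~\ref{thm:upper})}

\begin{proof}
We first prove (a). Sums are over $t\in[T]$. Put
\[
\bar\beta=\sum_t\alpha_t\beta^{(t)},\quad
\Sigma=\sum_t\alpha_t\lambda_tA^\circ_{\lambda_t},\quad
\hat\Sigma=\sum_t\alpha_t\lambda_t\hat A_t,\quad
\nu=\frac1{n_\mcS}+\frac{\bar\lambda}N,\quad \mu=\nu^{\ex}.
\]
Then $\|\bar\beta\|\le R$ and $\nu d_\mu=\mu$. By \eqref{eq:basic},
\[
\Sigma\preceq\Gamma,\qquad\Sigma\preceq\bar\lambda I,\qquad
\tr(\Sigma\Sigma_\mu^{-1})\lesssim d_\mu,\qquad\sum_t\alpha_t|v|_{\lambda_t}^2\le\|v\|_\Sigma^2 .
\]
The map $\lambda\mapsto\lambda d_\lambda$ is concave, so
\begin{equation}\label{eq:concave}
\sum_t\alpha_t\frac{\lambda_td_{\lambda_t}}N\le\frac{\bar\lambda d_{\bar\lambda}}N\le\mu .
\end{equation}
For the last inequality, use $d_{\bar\lambda}\le N$ if $\bar\lambda\le\mu$, and $d_{\bar\lambda}\le d_\mu$ otherwise.

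Write $\hat\beta_t-\hat A_t\bar\beta=u_t+g_t+b_t$, where
\[
u_t=\hat\beta_t-\E\hat\beta_t,\qquad g_t=(\bar A_t-\hat A_t)\bar\beta,\qquad b_t=\bar A_t(\beta^{(t)}-\bar\beta).
\]
For every $v$, we claim that
\begin{equation}\label{eq:three}
\E\ip v{\lambda_tu_t}^2\lesssim\frac{|v|_{\lambda_t}^2}{n_t},\qquad
\Var\ip v{\lambda_tg_t}\lesssim\frac{\lambda_t|v|_{\lambda_t}^2}N,\qquad
\ip v{\lambda_t\E g_t}^2\lesssim\frac{\lambda_td_{\lambda_t}|v|_{\lambda_t}^2}N .
\end{equation}
The error term of \eqref{eq:ridge} contributes $n_t^{-1}\sum_i\epsilon_i\ip{x_i}{Bv}$ to $\ip v{\lambda_tu_t}$, and this has second moment at most $\sigma^2\E\|Bv\|_G^2/n_t$. The first bound thus follows from Lemma~\ref{lem:shrink}(a,b). The second follows from Lemma~\ref{lem:shrink}(b), because the blocks are independent, they contain at least $N'/2$ curves in total, and $|\bar\beta|_{\lambda_t}^2\le\lambda_tR^2$. For the third, $\E g_t=0$ if $k_t=n_t$. Otherwise $n_t>k_t=N'$. Lemma~\ref{lem:shrink}(c) for both sizes, with the Cauchy--Schwarz inequality for nonnegative forms, then gives $|\ip v{\lambda_t\E g_t}|\lesssim(d_{\lambda_t}/N)|v|_{\lambda_t}|\bar\beta|_{\lambda_t}$. This suffices since $d_{\lambda_t}\le N$.

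\paragraph{Unshrinking Step.}
Let $e=\sum_t\alpha_t\lambda_t(u_t+g_t+b_t)$. The $u_t$ are independent of each other and of the $g_t$. Using Minkowski's inequality for the $g_t$,
\[
\Var\ip ve\lesssim\sum_t\frac{\alpha_t^2|v|_{\lambda_t}^2}{n_t}+\frac1N\Big(\sum_t\alpha_t\sqrt{\lambda_t}\,|v|_{\lambda_t}\Big)^2\le\nu\|v\|_\Sigma^2 .
\]
Since $0\preceq\bar A_t\preceq A^\circ_{\lambda_t}\preceq I$, we have $|\ip v{b_t}|\le2h\ip v{A^\circ_{\lambda_t}v}^{1/2}$. Together with \eqref{eq:concave}, \eqref{eq:three} and Cauchy--Schwarz, this gives $\ip v{\E e}^2\lesssim(\mu+\bar\lambda h^2)\|v\|_\Sigma^2$. Therefore
\begin{equation}\label{eq:e}
\E\|e\|_{\Sigma_\mu^{-1}}^2\lesssim\nu d_\mu+\mu+\bar\lambda h^2\lesssim\mu+\bar\lambda h^2 .
\end{equation}
If all $(n_t,\lambda_t)$ coincide, then $\sum_t\alpha_t\lambda_tb_t=0$, and $\bar\lambda h^2$ can be dropped here and below.

Next we bound $\hat\Sigma$ from below. Fix $v$. By Lemma~\ref{lem:shrink}(d), a block used for source $t$ violates $\ip v{Av}\ge c\ip v{A^\circ_{\lambda_t}v}$ with probability at most $e^{-ck_t}$. Call $t$ bad if at least half of its $J_t=\lfloor N'/k_t\rfloor$ blocks do so. This has probability at most $(4e^{-ck_t})^{J_t/2}\le e^{-c'N}$. By Markov's inequality, the bad indices carry more than half of the total weight $\sum_t\alpha_t\lambda_t\ip v{A^\circ_{\lambda_t}v}$ with probability at most $2e^{-c'N}$. Otherwise $\|v\|_{\hat\Sigma}^2\ge(c/4)\|v\|_\Sigma^2$.

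We now apply Lemma~\ref{lem:unif} with $\ell\asymp N$. Since $\E\hat\Sigma\preceq\Sigma$, Markov's inequality controls the trace term, and
\begin{equation}\label{eq:fail}
\mbP(\hat\Sigma_\mu\not\succeq c\Sigma_\mu)\lesssim e^{-cN}+d_\mu/N\lesssim d_\mu/N .
\end{equation}
If the size condition of that lemma fails, then $N\lesssim d_\mu$ and \eqref{eq:fail} is trivial.

Let $\Delta=\tilde\beta-\bar\beta$, so $\|\Delta\|\le2R$. As $\bar\beta$ is feasible, first-order optimality gives $\|\Delta\|_{\hat\Sigma}^2\le\ip e\Delta$. On the event $\hat\Sigma_\mu\succeq c\Sigma_\mu$, it follows that
\[
c\|\Delta\|_{\Sigma_\mu}^2\le\|e\|_{\Sigma_\mu^{-1}}\|\Delta\|_{\Sigma_\mu}+4\mu R^2 .
\]
On the complement, we use $\|\Delta\|_\Sigma^2\le4R^2\bar\lambda$. Since $\bar\lambda d_\mu/N\le\mu$, \eqref{eq:e} and \eqref{eq:fail} yield
\[
\E\|\Delta\|_\Sigma^2\lesssim\mu+\bar\lambda h^2 .
\]

\paragraph{Transfer Step.}
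Define $g_t'$ like $g_t$, using $\hat A_t'$. Let $\beta^*=\bar\beta+\sum_t\alpha_tb_t$, so $\|\beta^*-\beta^{(0)}\|\le3h$. Then
\[
\hat\beta_\mcS-\beta^*=\sum_t\alpha_tu_t+\sum_t\alpha_tg_t'+\sum_t\alpha_t(I-\hat A_t')\Delta .
\]
We bound the expected squared $\Gamma$-norm of each sum. By \eqref{eq:trace}, \eqref{eq:three} and Assumption~\ref{as:pen}, the first contributes $\lesssim\sum_t\alpha_td_{\lambda_t}/n_\mcS\le n_\mcS^{-2r/(2r+1)}$. By convexity, \eqref{eq:trace} and its nonrandom version, the second contributes $\lesssim\sum_t\alpha_t\lambda_td_{\lambda_t}/N\le\mu$. The second reference set is independent of $\Delta$, so by convexity and Lemma~\ref{lem:shrink}(a) the third contributes $\lesssim\sum_t\alpha_t\E|\Delta|_{\lambda_t}^2\le\E\|\Delta\|_\Sigma^2$. Hence
\[
\E\|\hat\beta_\mcS-\beta^*\|_\Gamma^2\lesssim n_\mcS^{-\ex}+(\bar\lambda/N)^{\ex}+\bar\lambda h^2 .
\]
For (b), take $\beta^*=\bar\beta$. Then $\hat\beta_\mcS-\beta^*=\sum_t\alpha_tu_t-\sum_t\alpha_t(I-\bar A_t)\beta^{(t)}$. The first sum is bounded as before. The second has squared $\Gamma$-norm $\lesssim\bar\lambda$ by Lemma~\ref{lem:shrink}(a) and \eqref{eq:basic}.

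\paragraph{Calibration Step.}
If $\hat\delta=0$, then $h^2n_0\lesssim1$, and the remaining error satisfies $\|\beta^*-\beta^{(0)}\|_\Gamma^2\le9h^2\lesssim\Rd$. Otherwise $n_0$ is large and, since $h\le R$, the pair $(|\mathcal I|,\lambda_0)$ is admissible. With $B$ computed from $\mathcal I$, the error $\hat\beta_{\mathrm U}-\beta^{(0)}$ is $B(\hat\beta_\mcS-\beta^{(0)})$ plus the error term of \eqref{eq:ridge}. The curves in $\mathcal I$ are independent of $\hat\beta_\mcS$. Lemma~\ref{lem:shrink}(a), \eqref{eq:basic} and \eqref{eq:trace} therefore give
\[
\E\mcE(\hat\beta_{\mathrm U})\lesssim\E\|\hat\beta_\mcS-\beta^*\|_\Gamma^2+\lambda_0h^2+d_{\lambda_0}/n_0 .
\]
Each of the last two terms equals $h^{2/(2r+1)}n_0^{-2r/(2r+1)}$.
\end{proof}

\subsection{Proof of Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

\begin{proof}
We treat the raw-data rate and the price separately.

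\paragraph{The raw-data rate.}
For $0<a\le R$ and $k\ge1$, let $d=\lceil(a^2k)^{1/(2r+1)}\rceil$, $\Gamma=d^{-2r}I_d$ and $\beta\in\{\pm ca/\sqrt d\}^d$. With $k$ labeled pairs, neighboring slopes have Kullback--Leibler divergence $2c^2a^2kd^{-2r-1}/\sigma^2\le2c^2/\sigma^2$. For small $c$, Pinsker's inequality and (F1) give risk
\[
\gtrsim a^2d^{-2r}\asymp a^2\wedge a^{\frac2{2r+1}}k^{-\ex}.
\]
Apply this once with all slopes equal and $(a,k)=(R,n_0+n_\mcS)$, and once with zero source slopes and $(a,k)=(h,n_0)$. This proves the bound $\Rd$ for estimators that see all the data.

\paragraph{The hard family.}
Fix $M\ge d_\lambda$, and for a small constant $c_2$ put
\[
d=\big\lceil(M/\lambda)^{\frac1{2r+1}}\big\rceil,\qquad s=\frac{(d+1)^{-2r}}{100},\qquad\eta^2=\frac{c_2}M .
\]
Then $d_\lambda\le d\le2M$ and $s\le\lambda/100$. Let $e_0,\dots,e_d$ be the basis of $\mbR^{d+1}$, and let $\theta\in[-\eta,\eta]^d$ occupy the coordinates $1,\dots,d$. Define
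\[
\Gamma_*=\diag(\lambda/2,s,\dots,s),\qquad
\Gamma_\theta^{-1}=\Gamma_*^{-1/2}\big(I+\theta e_0^\top+e_0\theta^\top\big)\Gamma_*^{-1/2}.
\]
For small $c_2$, we have $\|\theta\|^2\le2c_2\le1/4$ and $2\lambda\|\theta\|^2/s\le1$. Thus $\frac23\Gamma_*\preceq\Gamma_\theta\preceq2\Gamma_*$, and $\mathcal N(0,\Gamma_\theta)$ satisfies Assumption~\ref{as:design}. Let $c_1=R/15$ and $m=c_1e_0$. Give every task the slope
\begin{equation}\label{eq:slope}
\beta_\theta=am+b\lambda\Gamma_\theta^{-1}m=c_1\big\{(a+2b)e_0+b\sqrt{2\lambda/s}\;\theta\big\},
\end{equation}
where $|a|\le6$ and $1/2\le b\le3$ are chosen below and do not depend on $\theta$. Then $\|\beta_\theta\|\le R$.

At a vertex $\theta\in\{\pm\eta\}^d$, each of the last $d$ coordinates in which an estimator has the wrong sign costs $\gtrsim\lambda\eta^2$ in excess risk. Suppose the observations at neighboring vertices are within total variation distance $1/2$. Then (F1) gives risk
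\begin{equation}\label{eq:assouad}
\gtrsim\lambda d\eta^2\gtrsim(\lambda/M)^{\ex}=\pi_\lambda(M).
\end{equation}
Note that $\pi_\lambda(M'\vee d_\lambda)=\pi_\lambda(M')$ for every $M'>0$.

Move along an edge of the cube at unit speed, say $\dot\theta=e_i$. One curve has Fisher information
\[
\tfrac12\big\|\Gamma_\theta^{1/2}\Gamma_*^{-1/2}(e_ie_0^\top+e_0e_i^\top)\Gamma_*^{-1/2}\Gamma_\theta^{1/2}\big\|_F^2\le4 .
\]
Its Gaussian response adds $\|\dot\beta_\theta\|_{\Gamma_\theta}^2/\sigma^2\lesssim\lambda$. So the target data have information $\lesssim N+\lambda n_0\lesssim N$.

\paragraph{Part (a).}
Take $a=b=1$ and $M=(N+T)\vee d_\lambda$. Then
\[
\Gamma_\theta(\Gamma_\theta+\lambda)^{-1}\beta_\theta=m,\qquad
\|\beta_\theta-m\|_{\Gamma_\theta}^2=\lambda^2\ip m{\Gamma_\theta^{-1}m}=2\lambda c_1^2,
\]
and $\dot\Gamma_\theta$ has rank two along an edge. By Theorem~\ref{thm:info}, each hypothesis with its residuals has information $\lesssim1$. By (F2), neighboring vertices are within total variation distance $C\eta\sqrt{N+T}\le C\sqrt{c_2}\le1/2$. So \eqref{eq:assouad} applies.

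\paragraph{Part (b).}
Take $M=N\vee d_\lambda$. At a vertex $\theta$, let $\bar A_\theta$ be the mean shrinkage operator for $(n,\lambda)$. We choose $a,b$ so that $\bar A_\theta\beta_\theta=m$ exactly.

The plane spanned by $e_0$ and $\theta$ is invariant under $\Gamma_\theta$. On it, $\lambda\Gamma_\theta^{-1}$ has diagonal entries $2$ and $\lambda/s$, so its eigenvalues satisfy $0<\mu_1\le2$ and $\mu_2\ge100$. The reflection along any eigenvector of $\Gamma_\theta$ preserves the law of the curves, and hence commutes with $\bar A_\theta$. So $\bar A_\theta$ has the same two eigenvectors in the plane. By Lemma~\ref{lem:shrink}(c), the corresponding eigenvalues of $\bar A_\theta^{-1}$ satisfy $1+\mu_j\le\ell_j\le2(1+\mu_j)$. On the plane, therefore, $\bar A_\theta^{-1}=aI+b\lambda\Gamma_\theta^{-1}$, where
\[
b=\frac{\ell_2-\ell_1}{\mu_2-\mu_1}\in[1/2,3],\qquad a=\ell_1-b\mu_1\in[-6,6].
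\]
All vertices are related by orthogonal maps fixing $e_0$, so $a$ and $b$ are the same at all of them. We use these values in \eqref{eq:slope}.

Give the target Gaussian errors. By (F2), its data at neighboring vertices are within total variation distance $1/4$. Give the sources the errors of Lemma~\ref{lem:mask}. Their $T$ hypotheses add at most $2TC_{Q+1}\lambda^{Q+1}\le2C_{Q+1}\lambda$ to this distance. If $\lambda\le1/(8C_{Q+1})$, then \eqref{eq:assouad} applies. Otherwise $T\le\lambda^{-Q}$ is bounded by a constant, and (b) follows from (a).
\end{proof}

\subsection{Proof of Information Bound (Theorem~\ref{thm:info})}\label{app:info}

\begin{proof}
Fix $z$ and drop it from the notation. Let $\bX$ be the $n\times D$ design matrix, $y$ the responses, $\hat\beta$ the ridge fit and $\rho=y-\bX\hat\beta$ the residual vector. Put $\gamma=n\lambda$. The normal equations are equivalent to
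\begin{equation}\label{eq:normal}
\hat\beta=\bX^\top\rho/\gamma,\qquad y=(I+\bX\bX^\top/\gamma)\rho .
\end{equation}
Write $(x,Y)=L\zeta$, where $\zeta=(\Gamma^{-1/2}x,\epsilon/\sigma)$ is standard Gaussian, and let $\bZ$ be the $n\times(D+1)$ matrix of these whitened observations. Define
\[
w(u)=L^\top(-u,1)=\big(\Gamma^{1/2}(\beta-u),\sigma\big),\qquad
q=\frac{w(\hat\beta)}{\|w(\hat\beta)\|},\qquad\xi=\frac{\bZ^\top\rho}{\|\rho\|}.
\]

Let $\Xi$ be the covariance matrix of $(x,Y)$. Since $\Gamma(\beta-m)=\lambda m$, the vector
\[
\Xi(-m,1)=\big(\lambda m,\ \sigma^2+\|\beta-m\|_\Gamma^2+\lambda\|m\|^2\big)
\]
is constant along the path. Thus the symmetric matrix $\dot\Xi$ annihilates $(-m,1)$, so it has the same rank as its block $\dot\Gamma$. Let $S=L^{-1}\dot\Xi L^{-\top}=\sum_l\varsigma_lv_lv_l^\top$ be the spectral decomposition over nonzero eigenvalues. Then $v_l\perp w(m)$ and $I_1=\frac12\sum_l\varsigma_l^2$. The score of the full sample is $\frac12\sum_l\varsigma_l(\|\bZ v_l\|^2-n)$.

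By (F2) and $(\sum_l|\varsigma_l|)^2\le2\rank(\dot\Gamma)I_1$, it is enough to bound the $L^2$ norm of $\E[\|\bZ v\|^2-n\mid\hat\beta,\rho]$ by a constant, for every unit $v\perp w(m)$. By Lemma~\ref{lem:cond}, this follows from
\begin{equation}\label{eq:two}
\|\sqrt n\ip vq\|_{[4]}\lesssim1,\qquad\|\ip v\xi\|_{[4]}\lesssim1 .
\end{equation}

Write $v=(v_x,v_\epsilon)$. We have $\|w(\hat\beta)\|\ge\sigma$ and $\ip v{w(\hat\beta)}=\ip{\Gamma^{1/2}v_x}{m-\hat\beta}$. As $|\Gamma^{1/2}v_x|_\lambda\le\lambda$, Lemma~\ref{lem:gauss}(b) gives the first bound in \eqref{eq:two}.

For the second, \eqref{eq:normal} gives $\bZ^\top\rho=(\gamma\Gamma^{-1/2}\hat\beta,\ \epsilon^\top\rho/\sigma)$, while $nw(m)=(\gamma\Gamma^{-1/2}m,\ n\sigma)$. Since $v\perp w(m)$,
\[
\ip v{\bZ^\top\rho}=n\lambda\ip{\Gamma^{-1/2}v_x}{\hat\beta-m}+\frac{v_\epsilon}\sigma\big(\epsilon^\top\rho-n\sigma^2\big).
\]
The first term has $L^8$ norm $\lesssim\sqrt n$ by Lemma~\ref{lem:gauss}(b), because $|\Gamma^{-1/2}v_x|_\lambda\le1$. Orthogonality also gives $\sigma|v_\epsilon|\le\|\beta-m\|_\Gamma=|\beta|_\lambda\le R\sqrt\lambda$. With $H=\bX(\bX^\top\bX+\gamma)^{-1}\bX^\top$,
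\[
\epsilon^\top\rho-n\sigma^2=(\|\epsilon\|^2-n\sigma^2)+\epsilon^\top\bX B\beta-\epsilon^\top H\epsilon .
\]
The first two summands have $L^8$ norm $\lesssim\sqrt n$, since $\|\bX B\beta\|^2\le n\lambda R^2$. Given $\bX$, the third has $L^8$ norm $\lesssim\tr H$. Now $\tr H\le n\wedge(\tr G/\lambda)$, so $\sqrt\lambda\tr H\le\sqrt{n\tr G}$, and $\tr G$ has bounded moments. Hence $\|\ip v{\bZ^\top\rho}\|_{[8]}\lesssim\sqrt n$. H\"older's inequality and Lemma~\ref{lem:gauss}(c) complete the proof of \eqref{eq:two}.
\end{proof}

\subsection{Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:unif}
Let $\Sigma$ and $W$ be nonnegative trace-class operators, with $W$ random. Let $\mu>0$, $a\in(0,1]$ and $\ell\ge256\{1\vee\tr(\Sigma\Sigma_\mu^{-1})\}$. Suppose $\mbP(\|v\|_W^2<a\|v\|_\Sigma^2)\le e^{-\ell}$ for every $v$. Then
\[
\mbP\big(W_\mu\not\succeq\tfrac a{16}\Sigma_\mu\big)\le e^{-\ell/2}+\mbP\big(\tr(W\Sigma_\mu^{-1})>a\ell/256\big).
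\]
\end{lemma}

\begin{proof}
It suffices to work on the span of finitely many vectors of an eigenbasis of $\Sigma$. Restriction decreases the traces, and the failure events increase to the full failure event.

Let $g\sim\mathcal N(0,4\Sigma_\mu^{-1}/\ell)$ be independent of $W$, and let $\mathcal B=\{u:\|u\|_W^2<a\|u\|_\Sigma^2\}$. By Fubini's theorem and Markov's inequality, $\mbP_g(g\in\mathcal B)\le e^{-\ell/2}$ with probability at least $1-e^{-\ell/2}$. Fix such a $W$ for which also $\tr(W\Sigma_\mu^{-1})\le a\ell/256$.

Let $\|v\|_{\Sigma_\mu}=1$. The density of $v+g$ relative to that of $g$ has second moment $e^{\ell/4}$, so $\mbP_g(v+g\in\mathcal B)\le e^{-\ell/8}\le1/4$. By Markov's inequality, each of the events $\|g\|_\Sigma>1/4$ and $\|g\|_W>\sqrt a/4$ has probability at most $1/4$. Some $g$ avoids all three events, and for it
\[
\|v\|_W\ge\sqrt a\,\|v+g\|_\Sigma-\|g\|_W\ge\sqrt a\,(\|v\|_\Sigma-1/2).
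\]
If $\|v\|_\Sigma\ge3/4$, then $\|v\|_W^2\ge a/16$. Otherwise $\mu\|v\|^2\ge7/16$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $x$ take values in any separable Hilbert space, with $\E\|x\|^2<\infty$ and $\E\ip xv^4\le\kappa\|v\|_\Gamma^4$ for all $v$. If $k\ge C(1+\tr A^\circ_\lambda)$, then $G_\lambda\succeq c\Gamma_\lambda$ with probability at least $1-e^{-ck}$. Here $c,C$ depend only on $\kappa$.
\end{lemma}

\begin{proof}
Obtain $W\preceq G$ by deleting from $G$ the terms with $\|x_i\|_{\Gamma_\lambda^{-1}}^2>8\kappa\tr A^\circ_\lambda$. Then $\tr(W\Gamma_\lambda^{-1})\le8\kappa\tr A^\circ_\lambda$. Fix $v$. By the Paley--Zygmund and Markov inequalities, a term is kept and satisfies $\ip{x_i}v^2\ge\|v\|_\Gamma^2/2$ with probability at least $1/(4\kappa)-1/(8\kappa)$. By Chernoff's bound, there are at least $k/(16\kappa)$ such terms, except with probability $e^{-k/(64\kappa)}$. Apply Lemma~\ref{lem:unif} with $a=1/(32\kappa)$ and $\ell=k/(64\kappa)$.
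\end{proof}

\begin{lemma}\label{lem:shrink}
Suppose Assumption~\ref{as:design} holds and $(k,\lambda)$ is admissible. For all $v,w$:
\begin{enumerate}
\item[(a)] $\E\|Bv\|_\Gamma^4+\E\|Bv\|_G^4\lesssim|v|_\lambda^4$.
\item[(b)] $\Var(\lambda\ip v{Aw})\lesssim|v|_\lambda^2|w|_\lambda^2/k$.
\item[(c)] $0\le\lambda\ip v{(A^\circ_\lambda-\E A)v}\lesssim(d_\lambda/k)|v|_\lambda^2$, and $\frac12A^\circ_\lambda\preceq\E A\preceq A^\circ_\lambda$.
\item[(d)] $\mbP(\ip v{Av}<c\ip v{A^\circ_\lambda v})\le e^{-ck}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, $\Omega\le C$ except with probability $e^{-ck}$. Always $\Omega\le2/\lambda\le2k^{2r}$. So every moment of $\Omega$ is bounded. This remains true if up to two terms are deleted from $G$. A superscript $(i)$ indicates that the $i$th term is deleted.

(a) We may split $v$ into its components on the eigenspaces of $\Gamma$ with eigenvalues $>\lambda$ and $\le\lambda$, since these are orthogonal for $|\cdot|_\lambda$. For $v$ of the first kind,
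\[
\|Bv\|_{G_\lambda}^2=\lambda^2\ip v{G_\lambda^{-1}v}\le\Omega\lambda^2\ip v{\Gamma_\lambda^{-1}v}\le2\Omega|v|_\lambda^2,\qquad
\|Bv\|_\Gamma^2\le\Omega\|Bv\|_{G_\lambda}^2 .
\]
For $v$ of the second kind, $\|v\|_\Gamma\le2|v|_\lambda$ and $\|Bv\|_G\le\|v\|_G$. Also
\[
\|Bv\|_\Gamma\le\|v\|_\Gamma+\Omega^{1/2}\|Av\|_{G_\lambda}\le\|v\|_\Gamma+\Omega^{1/2}\|v\|_G .
\]
We have $\|v\|_G^4\le k^{-1}\sum_i\ip{x_i}v^4$ and $\Omega\le\Omega^{(i)}$, and $\Omega^{(i)}$ is independent of $x_i$. Thus $\E[(1+\Omega^2)\|v\|_G^4]\lesssim\|v\|_\Gamma^4$, which proves (a). The same argument proves (a) for $B^{(i)}$.

(b) The Sherman--Morrison formula gives
\[
|\lambda\ip v{(A-A^{(i)})w}|\le k^{-1}|\ip{x_i}{B^{(i)}v}\ip{x_i}{B^{(i)}w}| .
\]
By the Efron--Stein inequality, the variance is at most $(\kappa/k)\E[\|B^{(1)}v\|_\Gamma^2\|B^{(1)}w\|_\Gamma^2]$. Now use (a).

(c) Let $u=B^\circ_\lambda v$, so $\|u\|_\Gamma=|v|_\lambda$. By \eqref{eq:resolvent}, the quantity in question is $\E\|Fu\|_{G_\lambda^{-1}}^2\ge0$. The event $\{\Omega\le C\}$ contributes at most
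\[
C\E\|Fu\|_{\Gamma_\lambda^{-1}}^2\le\frac Ck\E\big[\ip xu^2\|x\|_{\Gamma_\lambda^{-1}}^2\big]\le\frac{C\kappa\tr A^\circ_\lambda}k\|u\|_\Gamma^2 .
\]
On its complement, use $\|Fu\|_{G_\lambda^{-1}}^2\le2\|u\|_G^2+2\Omega\|u\|_\Gamma^2$. By Cauchy--Schwarz, this contributes $\lesssim e^{-ck/2}\|u\|_\Gamma^2\lesssim\|u\|_\Gamma^2/k$. None of these constants grows with $C_0$, and $d_\lambda/k\le C_0^{-1/(2r)}$. So the last claim follows from \eqref{eq:basic} when $C_0$ is large.

(d) We have $\lambda\ip v{Av}=\min_w\{\|v-w\|_G^2+\lambda\|w\|^2\}$, and likewise for $A^\circ_\lambda$ with $\Gamma$. For $b>0$, consider $(x,b\ip xv)\in\HK\oplus\mbR$. It satisfies the same moment condition. By eigenvalue interlacing, its value of $\tr A^\circ_\lambda$ exceeds that of $x$ by at most one. Apply Lemma~\ref{lem:tail} to it, evaluate the resulting inequality at $(-w,1/b)$, and minimize over $w$. With probability at least $1-e^{-ck}$, this gives $\ip v{Av}+b^{-2}\ge c\ip v{A^\circ_\lambda v}$. Choose $b$ large.
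\end{proof}

The next three lemmas use the notation of Appendix~\ref{app:info}. The first is exact and holds for all $n\ge2$ and $\lambda>0$.

\begin{lemma}\label{lem:cond}
In a nonsingular Gaussian model, every unit vector $v\in\mbR^{D+1}$ satisfies
\[
\Big|\E\big[\|\bZ v\|^2-n\mid\hat\beta,\rho\big]-\ip v\xi^2+n\ip vq^2\Big|\le1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:normal}, the map $(\bX,\rho)\mapsto(\bX,y)$ is a bijection with Jacobian $\det(I+\bX\bX^\top/\gamma)$. So $(\bX,\rho)$ has density proportional to
\[
\exp(-\|\bZ\|_F^2/2)\,\det(\gamma I+\bX^\top\bX).
\]
Fix $\rho\ne0$ and an orthogonal matrix $O$ with first row $\rho^\top/\|\rho\|$. Let $a^\top$ be the first row of $O\bX$, and let $\bW$ contain the other rows $W_2^\top,\dots,W_n^\top$. Then $\hat\beta=\|\rho\|a/\gamma$, so conditioning further on $\hat\beta$ fixes $a$ and leaves $\bW$ free.

We have $Oy=O\bX\hat\beta+O\rho$, and only the first entry of $O\rho$ is nonzero. The first row of $O\bZ$ is therefore $\xi^\top$, a function of $(\hat\beta,\rho)$, and its other rows are
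\[
\zeta_j=\big(\Gamma^{-1/2}W_j,\ \ip{W_j}{\hat\beta-\beta}/\sigma\big).
\]
The map $W_j\mapsto\zeta_j$ is a linear bijection from $\mbR^D$ onto $q^\perp$. Hence, given $(\hat\beta,\rho)$, the law of $(\zeta_2,\dots,\zeta_n)$ is the standard Gaussian law on $(q^\perp)^{n-1}$, reweighted by $\det(\gamma I+aa^\top+\bW^\top\bW)$.

Let $e\in q^\perp$ be a unit vector and $g=(\ip{\zeta_j}e)_{j\ge2}\in\mbR^{n-1}$. Condition also on the components of the $\zeta_j$ orthogonal to $e$. Then $\bW=\bW_0+gu^\top$ for fixed $\bW_0$ and $u$. By the Cauchy--Binet formula, the weight is the sum of the squared $D\times D$ minors of the matrix that stacks $\sqrt\gamma I$, $a^\top$ and $\bW$. Because $gu^\top$ has rank at most one, each minor is an affine function $b_0+\ip bg$. For standard Gaussian $g$,
\[
\E(b_0+\ip bg)^2=b_0^2+\|b\|^2,\qquad
\E\big[\|g\|^2(b_0+\ip bg)^2\big]=(n-1)b_0^2+(n+1)\|b\|^2 .
\]
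So the reweighted mean of $\|g\|^2$ lies in $[n-1,n+1]$. Taking $e$ along the projection of $v$ onto $q^\perp$, we obtain
\[
\E\big[\|\bZ v\|^2\mid\hat\beta,\rho\big]=\ip v\xi^2+(1-\ip vq^2)(n+\vartheta),\qquad|\vartheta|\le1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose the curves are Gaussian and satisfy Assumption~\ref{as:design}, $\|\beta\|\le R$, and $(n,\lambda)$ is admissible. For (b) and (c), suppose also that the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the curves. For every $p\ge2$:
\begin{enumerate}
\item[(a)] $\|\lambda\ip v{(A-A^\circ_\lambda)\beta}\|_{[p]}\le C_p|v|_\lambda\sqrt{\lambda d_\lambda/n}$.
\item[(b)] $\|\lambda\ip v{\hat\beta-A^\circ_\lambda\beta}\|_{[p]}\le C_p|v|_\lambda/\sqrt n$.
\item[(c)] $\E\|\rho\|^{-8}\lesssim n^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=B^\circ_\lambda v$ and $u'=B^\circ_\lambda\beta$. By \eqref{eq:resolvent}, the variable is bounded in absolute value by
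\[
|\ip u{Fu'}|+\Omega\|Fu\|_{\Gamma_\lambda^{-1}}\|Fu'\|_{\Gamma_\lambda^{-1}} .
\]
By the Marcinkiewicz--Zygmund inequality, averaging $n$ i.i.d.\ centered Hilbert-valued variables multiplies their $L^p$ norm by at most $C_pn^{-1/2}$. With H\"older's inequality and the equivalence of Gaussian moments, the display therefore has $L^p$ norm at most $C_p|v|_\lambda|\beta|_\lambda(n^{-1/2}+d_\lambda/n)$. Finally, $|\beta|_\lambda\le R\sqrt\lambda$ and $1\le d_\lambda\le n$.

(b) Given the curves, the error term of \eqref{eq:ridge} contributes a centered Gaussian variable with variance $\sigma^2\|Bv\|_G^2/n$. For Gaussian curves, the pointwise bounds in the proof of Lemma~\ref{lem:shrink}(a) show that $\|Bv\|_G$ has $L^p$ norm at most $C_p|v|_\lambda$. Add (a) and use $\lambda d_\lambda\le1$.

(c) In an eigenbasis of $\Gamma$, split $\bX=(\bX_>,\bX_\le)$ according to whether the eigenvalue exceeds $\lambda$. The first block has at most $d_\lambda\le n/2$ columns. Let $\Pi$ project onto the orthogonal complement of these columns. By \eqref{eq:normal},
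\[
\|\Pi y\|\le\big(1+\|\bX_\le\|_{op}^2/\gamma\big)\|\rho\| .
\]
The covariance of a row of $\bX_\le$ has norm at most $\lambda$ and trace at most $2\lambda\tr A^\circ_\lambda\lesssim\gamma$. By (F3), the factor in parentheses has bounded moments. Given $\bX$, the variable $\|\Pi y\|^2/\sigma^2$ stochastically dominates $\chi^2_{\lceil n/2\rceil}$. As $n$ exceeds a large constant, $\E\|\Pi y\|^{-16}\lesssim n^{-8}$. Apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:mask}
In part (b) of Appendix~\ref{app:lower}, there is a law $P_*$ with the following property. At every vertex $\theta$, a source can be given errors satisfying Assumption~\ref{as:noise} so that, for every $Q$, the law of its hypothesis is within total variation distance $C_Q\lambda^Q$ of $P_*$.
\end{lemma}

\begin{proof}
Call a quantity negligible if it is at most $C_Q\lambda^Q$ for every $Q$. We may assume that $\lambda$ is small. Since $n,d\ge d_\lambda$, both $e^{-cn}$ and $e^{-cd}$ are negligible.

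Rotate the last $d$ coordinates so that $\theta=\|\theta\|e_1$. Then $\beta=\beta_\theta$ lies in the span of $e_0$ and $e_1$. Write $\bX=(\bX_0,\bX_1,\bX_2)$, where $\bX_0$ and $\bX_1$ are single columns. The $n\times(d-1)$ block $\bX_2$ has i.i.d.\ $\mathcal N(0,s)$ entries and is independent of them. Put
\[
\Phi=\big(\bX_0/\sqrt{n\lambda},\ \bX_1/\sqrt{ns}\big),\qquad\Psi=\bX_2/\sqrt{ns}.
\]
By \eqref{eq:normal}, we can specify the errors by specifying the residual vector $\rho$:
\[
\epsilon=(I+\bX\bX^\top/\gamma)(\rho-\bar\rho),\qquad\bar\rho=(I+\bX\bX^\top/\gamma)^{-1}\bX\beta .
\]
The hypothesis is then a fixed coordinatewise rescaling of $(\Phi^\top\rho,\Psi^\top\rho)$.

We have $\bX^\top\bar\rho=\gamma A\beta$, whose mean is $\gamma m$. Hence $V=\Phi^\top\bar\rho-(c_1\sqrt\gamma,0)$ is centered. Also $|e_0|_\lambda\le\sqrt\lambda$, $|e_i|_\lambda\le\sqrt{2s}$ for $i\ge1$, and $\ip{e_i}{A^\circ_\lambda\beta}=0$ for $i\ge2$. Lemma~\ref{lem:gauss}(a) therefore shows that
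\begin{equation}\label{eq:small}
\text{every coordinate of $V$ and of $\Psi^\top\bar\rho$ has $L^p$ norm at most }C_p\lambda^{\frac{2r-1}{4r}} .
\end{equation}

\paragraph{Construction.}
Let $\tau>0$ be a small constant. Call $\bX$ good if
\[
\|V\|_1\le\tau/2,\qquad\Phi^\top\Phi\succeq I/10,\qquad\|\bX\|_{op}^2\le C\gamma .
\]
Each condition fails with negligible probability. For the first, use \eqref{eq:small}. For the second, note that $\Phi^\top\Phi$ is a $2\times2$ Gaussian sample covariance matrix with mean between $I/3$ and $2I$. For the third, use (F3) with $\|\Gamma_\theta\|_{op}\le\lambda$ and $\tr\Gamma_\theta\lesssim\lambda d_\lambda\le\gamma$.

If $\bX$ is not good, set $\rho=\bar\rho$. Otherwise draw three conditionally independent variables. The first is $U\in\mbR^2$, with density
\[
\varphi_\tau(u)\big\{1+\sqrt{\pi/2}\,\tau^{-1}\ip V{\operatorname{sign}u}\big\},
\]
where $\varphi_\tau$ is the $\mathcal N(0,\tau^2I_2)$ density. It has mean $V$ and second moment matrix $\tau^2I_2$. The second is $\chi\ge0$ with $\chi^2\sim\chi^2_{d-1}$. The third is a standard Gaussian vector $g$ on the orthogonal complement of the columns of $\Phi$. Set
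\[
\rho=\bar\rho+f+\vartheta g,\qquad f=\Phi(\Phi^\top\Phi)^{-1}(U-V),
\]
where the scalar $\vartheta$ is chosen as follows. If
\begin{equation}\label{eq:feasible}
\|\Psi^\top(\bar\rho+f)\|<\tau\chi\qquad\text{and}\qquad\|\Psi^\top g\|^2\ge d/4,
\end{equation}
then the quadratic equation $\|\Psi^\top\rho\|^2=\tau^2\chi^2$ has roots $\vartheta_-<0<\vartheta_+$. Choose between them at random so that $\vartheta$ has mean zero. Its variance is then $|\vartheta_-\vartheta_+|\le4\tau^2\chi^2/d$. If \eqref{eq:feasible} fails, set $\vartheta=0$.

By construction, $\E[\rho\mid\bX]=\bar\rho$ and $\Cov(\rho\mid\bX)\preceq10\tau^2I+4\tau^2I$. Thus $\E[\epsilon\mid\bX]=0$ and $\Cov(\epsilon\mid\bX)\preceq14(1+C)^2\tau^2I$. We fix $\tau$ so that this is at most $\sigma^2I$.

\paragraph{Law of the hypothesis.}
We first check that \eqref{eq:feasible} fails with negligible probability. We may draw $g$ and $\chi$ for every $\bX$, and set $f=0$ when $\bX$ is not good. As $\Psi$ is independent of $(\Phi,g)$, the variable $n\|\Psi^\top g\|^2$ is a product of independent $\chi^2_{n-2}$ and $\chi^2_{d-1}$ variables. This handles the second condition. For the first, let $\Pi_\Phi$ project onto the columns of $\Phi$. Then $\|\Psi^\top f\|\le\|\Psi^\top\Pi_\Phi\|_F\|f\|$, where $n\|\Psi^\top\Pi_\Phi\|_F^2\sim\chi^2_{2(d-1)}$ and $\|f\|$ has bounded moments. With \eqref{eq:small}, the $L^p$ norm of $\|\Psi^\top(\bar\rho+f)\|/\sqrt d$ is at most $C_p(\lambda^{(2r-1)/(4r)}+n^{-1/2})$ for every $p$. Since $\mbP(\chi^2<d/4)$ is negligible, the claim follows from Markov's inequality.

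Outside an event of negligible probability, we therefore have
\[
\Phi^\top\rho=(c_1\sqrt\gamma,0)+U,\qquad\|\Psi^\top\rho\|=\tau\chi .
\]
The conditional density of $U$ is affine in $V$, and $\E[V\mathbf 1_{\rm good}]=-\E[V\mathbf 1_{\rm not\ good}]$ is negligible. So, up to negligible total variation, $U$ is $\mathcal N(0,\tau^2I_2)$ and independent of $\chi$.

The conditional law of $\rho$ depends on $\bX_2$ only through $\bX_2\bX_2^\top$. Hence the law of $(\Phi^\top\rho,\Psi^\top\rho)$ is invariant under orthogonal transformations of its second component, and it is determined by the law of $(\Phi^\top\rho,\|\Psi^\top\rho\|)$. Undoing the rescaling, the hypothesis is within negligible total variation distance of
\[
P_*=\mathcal N\Big(m,\ \frac{\tau^2}{n\lambda^2}\diag(\lambda,s,\dots,s)\Big).
\]
This law is unchanged by the initial rotation, so it does not depend on $\theta$.
\end{proof}

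\section{Proofs for Section~\ref{sec:shift}}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Use the hard family of Appendix~\ref{app:lower}, with source covariance $\Gamma_\theta$ and the fixed target covariance $\Gamma_*$. For $c_2\le\omega^2/16$,
\[
\|I-\Gamma_*^{-1/2}\Gamma_\theta\Gamma_*^{-1/2}\|_{HS}\le2\sqrt2\,\|\theta\|\le4\sqrt{c_2}\le\omega .
\]
The target curves now carry no information about $\theta$, and the target responses carry information $\lesssim\lambda n_0$ along each edge.

The argument for Theorem~\ref{thm:lower}(a) thus applies with $M=(T+\lambda n_0)\vee d_\lambda$. It gives risk
\[
\gtrsim\pi_\lambda(T+\lambda n_0)\gtrsim\pi_\lambda(T)\wedge n_0^{-\ex}.
\]
The argument for Theorem~\ref{thm:lower}(b) applies with $M=(\lambda n_0)\vee d_\lambda$. It gives risk $\gtrsim\pi_\lambda(\lambda n_0)=\lambda\wedge n_0^{-2r/(2r+1)}$.

For the upper bound, the proof of Theorem~\ref{thm:upper}(b) shows that the average of the hypotheses has $\Gamma'$-risk $\lesssim\lambda+n_\mcS^{-2r/(2r+1)}\lesssim\lambda$, and $\Gamma\preceq2\Gamma'$. The calibration step with $\hat\beta_\mcS=0$ and $h$ replaced by $R$ uses only target data and has risk $\lesssim n_0^{-2r/(2r+1)}$. We use whichever estimator has the smaller bound.
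\end{proof}

\end{document}
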